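# The Minimax Regret of Nonstationary Bandits with Heterogeneous Arm Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In many bandit problems a few arms change often while most change rarely. Levy, Touitou and Rosenberg (2026) model this by splitting $K$ arms into $M$ known classes with sizes $K_m$ and change budgets $L_m$. They prove dynamic regret $O\big(\log^2(KT)\sqrt{MT\sum_m(L_m+1)K_m}\big)$ and ask for the minimax rate when the classes are many and imbalanced. We determine this rate up to universal constants, for all sizes, budgets and horizons. If every budget is at least two, it is $\min\{T,\sum_m\sqrt{TK_mL_m}\}$. Stationary classes merge into one, and classes with budget one behave as if they shared only $\log(T/K)$ changes. Our bound removes the factor $\log^2(KT)$ and can be smaller by a further factor $\sqrt M$. With unknown budgets we obtain $O\big(\sqrt{\log(KT)}\sum_m\sqrt{TK_m(L_m+1)}\big)$, and we show that no algorithm can always match the known-budget rate.

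## 1 Introduction

Recommendation and pricing systems choose among options whose values shift over time. The standard model is a bandit with $K$ arms, $T$ rounds and at most $L$ changes in the mean rewards. Its minimax dynamic regret is $\widetilde\Theta(\sqrt{(L+1)KT})$ (Auer et al., 2002; 2019).

A single budget does not say where the changes occur. Levy et al. (2026) therefore give each of $M$ known classes its own budget. With $D=\sum_m(L_m+1)K_m$, their main theorem states that
$$\mathbb E[\mathrm{Regret}_T]\le 4096\log^2(2KT)\sqrt{MTD}+1 .$$
They prove a general lower bound $\Omega(\sqrt{TD})$, and show that the extra $\sqrt M$ is needed for equal classes with two changes each. For other configurations, a gap polynomial in $M$ remains. This leaves the question they list first among their open problems: *what is the minimax regret for a given collection of sizes and budgets?*

We answer it with an explicit formula. Let $\Lambda=\max\{1,\lceil\log_2(T/K)\rceil\}$. Rearrange the classes into *groups* $c$, each with a number of arms $k_c$ and a weight $\ell_c$:

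- All classes with $L_m=0$ form one group of weight $1$.
- The classes with $L_m=1$, except for the $\Lambda$ largest of them, form one group of weight $\Lambda$. We call it the *pool*.
- Every other class is its own group, of weight $L_m$.

Discard empty groups and put
$$\Phi=\sum_c\sqrt{Tk_c\ell_c}. \tag{1}$$
We prove that the minimax regret is $\Theta(\min\{T,\Phi\})$.

A nonempty pool forces $\Lambda<M$, so Cauchy–Schwarz gives $\Phi\le\sqrt{2MTD}$. The table compares orders of magnitude for $M$ singleton classes and $T\ge M^3$. In each row, the class-blind bound $\sqrt{KT(1+\sum_mL_m)}$ has the same order as the last column.

| Budgets | $\sqrt{TD}$ | Minimax regret | $\sqrt{MTD}$ |
|---|---|---|---|
| $L_1=M^2$, the rest $2$ | $M\sqrt T$ | $M\sqrt T$ | $M^{3/2}\sqrt T$ |
| $L_1\approx M^{3/2}$, the rest $2$ | $M^{3/4}\sqrt T$ | $M\sqrt T$ | $M^{5/4}\sqrt T$ |
| all $1$, with $M\ge\Lambda$ | $\sqrt{MT}$ | $\sqrt{MT\log(T/M)}$ | $M\sqrt T$ |

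Our algorithm, *Bid-and-Probe* (`BAP`), keeps a price that records the best reward currently promised by any arm. It challenges this price with short random-walk tests. A test costs at most one unit of reward in expectation, and it finds an arm lying $\delta$ above the price with probability of order $\delta$. One test thus covers all gap sizes. Newer tests interrupt older ones, so no class needs a reserved share of the rounds.

**Summary of contributions.** We prove the upper bound $O(\Phi)$ (Theorem 3.1) and a matching lower bound for every configuration (Theorem 5.1). The algorithm takes logarithmic amortized time per round, whereas that of Levy et al. takes $O(K^2T^5)$ time in total. We also improve their guarantee for unknown budgets (Theorem 3.2). Finally, we show that not knowing the budgets can cost a factor polynomial in $K$ (Theorem 5.2).

### 1.1 Related Work

**Global budgets.** Auer et al. (2002) attain $\widetilde O(\sqrt{(L+1)KT})$ when $L$ is known. Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021) remove the need to know $L$. Suk and Kpotufe (2022) count only significant shifts, and M. Zhang (2026) adapts to the number of switches against oblivious adversaries. These bounds charge every counted change for all $K$ arms.

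**Local changes and adaptation costs.** The closest work is Levy et al. (2026), whose model we use unchanged. Besson et al. (2022) analyze restarts of individual arms when changes are detectable. X. Zhang (2026) proves a polynomial cost of adaptation for variation budgets, using hidden improvements in deterministic rewards.

**Origins of the techniques.** Random checks at a rate set by the number of detected changes come from Auer et al. (2019), and Levy et al. made the rates class-specific. Wei and Luo (2021) and Suk and Kpotufe (2022) let subroutines interrupt one another. Choosing actions by an auction among bidders with limited funds appears in Oesterheld et al. (2023). Our bids are analyzed in the manner of MOSS (Audibert and Bubeck, 2009), and our tests are relatives of those of Page (1954). Separating the $\Lambda$ largest classes from the rest mirrors the interpolation formula of Holmstedt (1970). The lower bounds build on the exploration–detection trade-off of Garivier and Moulines (2008) and on the random class order of Levy et al.

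## 2 Preliminaries

**Heterogeneous nonstationary bandits.** There are $K\ge2$ arms, partitioned into known classes $\mathcal A_1,\dots,\mathcal A_M$ of sizes $K_m$. Rewards lie in $[0,1]$ and are independent. Their means $\mu_a(t)$ are fixed before play. An arm's rewards are i.i.d. on each of its *segments*, the maximal intervals on which its mean is constant. An instance is *admissible* if, for each $m$, there are at most $L_m$ rounds $t$ in which some $a\in\mathcal A_m$ has $\mu_a(t)\ne\mu_a(t-1)$.

**Dynamic regret.** The learner knows $T$. In round $t$ it plays an arm $a_t$ and sees only that arm's reward $R_t$. Let $a_t^*$ be the best arm, with ties broken by a fixed order, and let $\mu^*(t)$ be its mean. Then
$$\mathrm{Regret}_T=\sum_{t=1}^T\big(\mu^*(t)-\mu_{a_t}(t)\big).$$

**Additional notation.** We write $\mathcal F_t$ for the history before round $t$, $L$ for the number of rounds in which any mean changes, and $x_+=\max\{x,0\}$. All constants hidden in $O,\Omega,\Theta$ are universal.

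**Standard tools.** We use three published facts.

- If $S_i$ are partial sums of independent centered variables, each confined to an interval of length $d$, then $\mathbb P(\max_{i\le n}S_i\ge x)\le e^{-2x^2/(nd^2)}$ (Hoeffding, 1963).
- Increasing events of independent variables are positively correlated (Harris, 1960).
- Every policy has expected regret $\Omega(\min\{T,\sqrt{KT}\})$ on some stationary Bernoulli instance (Auer et al., 2002, proof of Theorem 5.1).

## 3 The BAP Algorithm and Main Results

**Mechanism 1: tickets and the price.** A *ticket* belongs to one arm and has a precision $\epsilon>0$. It posts a bid in $[0,1]$, computed only from the rewards fed to it.

A ticket runs in stages $j=0,1,\dots$, and stage $j$ uses $\eta=2^j\epsilon$. A stage starts with no data and bids $1$. After $n\ge1$ rewards with average $\bar Y_n$, it bids
$$\min\big\{1,\ \bar Y_n+\eta^{-1/3}n^{-2/3}-65\eta\big\}.$$
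The *debt* of a stage is the sum of bid minus reward over the rewards it has been fed. When the debt exceeds $42/\eta$, the next stage begins. If a bid would be negative, or a stage has $\eta\ge1$, the ticket bids $0$ forever.

Tickets are never removed. The *price* $V_t$ is the largest bid at the start of round $t$. We write $\underline V_t=\min_{s\le t}V_s$.

**Mechanism 2: a stack of probes.** A *probe* tests whether an arm $a$ beats the price minus a discount $\gamma_a\in[0,V_t]$. It runs a $\pm1$ random walk and wins if the walk reaches a boundary $g$ before turning negative. Probes sit on a stack, and only the newest one runs.

The parameters are the discounts, launch rates $p_a$ with sum $P$, an integer age limit $B\ge1$, and a nondecreasing boundary $g$. Write $H=g(B)$. The parameters may change only when the stack is empty, and they always satisfy
$$g(n)\ge\sqrt n\ \text{ for } n\le B,\qquad HP\le\tfrac1{32}. \tag{2}$$

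> **Algorithm 1: Bid-and-Probe.** Issue the initial tickets. In each round $t$:
>
> 1. Draw arm $a$ with probability $p_a$, or no arm with probability $1-P$. If an arm is drawn, push a probe for it with position $S=0$ and age $n=0$.
> 2. If the stack is empty, play the arm of a highest-bidding ticket and feed $R_t$ to that ticket.
> 3. Otherwise play the arm $a$ of the top probe.
>    - Increase $n$ by one, and add to $S$ a random sign with conditional mean $R_t-V_t+\gamma_a$.
>    - The probe *wins* if $S\ge g(n)$, or if an independent coin with heads probability $\gamma_a/H$ lands heads.
>    - If it wins, empty the stack and issue new tickets. If not, pop it when $S<0$ or $n=B$.

No ticket is fed while the stack is nonempty. The price therefore stays constant from the launch of a probe until it leaves the stack.

**Mechanism 3: group rates and pool discounts.** Assume $\Phi\le T$, since otherwise any policy meets our bound. For an arm $a$ in group $c$, `BAP` uses
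$$H=\lceil T/\Phi\rceil,\qquad B=H^2,\qquad g(n)=(Hn)^{1/3},\qquad p_a=p_c:=\frac1{64}\sqrt{\frac{\ell_c}{Tk_c}} .$$
All tickets have precision $1/H$, and a win issues one ticket for the winning arm. An arm outside the pool starts with one ticket and has $\gamma_a=0$.

A pooled arm starts with $\Lambda$ tickets and has $\gamma_a=(V_t-\underline V_t)/2$. Write $k$ and $p$ for the size and rate of the pool. A pooled arm is *retired*, meaning that its rate becomes zero, after
$$Q=2\Lambda+\lceil6C_2\,pT/H\rceil$$
wins. Here $C_2$ is a universal constant fixed in Appendix A.7.

Since $H\le2T/\Phi$ and $\sum_ck_c\ell_c\le\Phi^2/T$, condition (2) holds, and
$$\frac TH\le\Phi,\qquad PT\le\Phi,\qquad H\sum_ck_c\ell_c\le2\Phi,\qquad \sum_c\frac{\ell_c}{p_c}=64\Phi. \tag{3}$$
Each of $K$, $L$ and $k\Lambda$ is at most $\sum_ck_c\ell_c$. With the bids in a heap, a round takes $O(\log(KT))$ amortized operations after $O(K\Lambda)$ setup.

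**Theorem 3.1 (Dynamic regret of `BAP`).** *On every admissible instance, `BAP` satisfies*
$$\mathbb E[\mathrm{Regret}_T]=O(\min\{T,\Phi\}).$$

**Extension to unknown budgets.** For an integer $s\ge0$, let
$$\Psi(s)=\max\Big\{\sum_m\sqrt{TK_mx_m}\ :\ x\in[0,1]^M,\ \sum_mx_m\le s\Big\}.$$
Then $\Psi(s)\le\min\{\sqrt{sKT},\sum_m\sqrt{TK_m}\}$. Appendix C gives a second tuning of Algorithm 1, called `ABAP`, which needs only $T$ and the partition.

**Theorem 3.2 (Unknown budgets).** *Let $s$ be the number of classes with $L_m\ge1$. On every admissible instance, `ABAP` satisfies*
$$\mathbb E[\mathrm{Regret}_T]=O\Big(\sqrt{\log(2KT)}\,\Big[\sum_m\sqrt{TK_mL_m}+\Psi(s+1)\Big]\Big).$$

The bracket is at most $2\sum_m\sqrt{TK_m(L_m+1)}\le2\sqrt{MTD}$. It is $O(\Phi)$ when every budget is at least two.

## 4 Dynamic Regret Analysis

This section proves Theorem 3.1 from seven lemmas, whose proofs are in Appendix A.

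### 4.1 Foundations: Tickets, Probes, and Wins

**Lemma 4.1 (Tickets).** *Let a ticket of precision $\epsilon$ bid $b_n$ before it is fed $Y_n\in[0,1]$.*

(a) *For every reward sequence and every $N$, $\sum_{n\le N}(b_n-Y_n)\le86/\epsilon$.*

(b) *If the $Y_n$ are i.i.d. with mean $\mu$, the shortfall $\xi=\sup_n(\mu-b_n)_+$ satisfies $\mathbb E\xi\le146\epsilon$.*

For the analysis, give each ticket its own infinite i.i.d. reward stream for each segment of its arm. This does not alter the law of the play. A ticket's shortfall is computed from its stream for the segment in which it is issued. For the rest of that segment,
$$\mu_a(t)-V_t\le\xi. \tag{4}$$
Put $\beta=292$, and call a ticket *sound* if $\xi\le\beta\epsilon$. Given the past and the streams of all earlier tickets, a new ticket is sound with probability at least $1/2$.

**Lemma 4.2 (One probe).** *Run a probe alone, with i.i.d. steps of mean $\delta$, and let $N$ be its number of steps.*

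(a) *We have $\mathbb EN\le6H$. If $\delta<0$, then also $\mathbb EN\le1/|\delta|$.*

(b) *If $n\le B$ and $n\delta\ge2g(n)$, the probe wins within $n$ steps with probability at least $\delta/2$.*

(c) *If $g(n)=(Hn)^{1/3}$, it wins by reaching the boundary with probability at most $C_1(\delta_++1/H)$, where $C_1$ is universal.*

A probe launched for arm $a$ in round $t$ has drift
$$\delta_t(a)=\mu_a(t)-V_t+\gamma_a$$
until that arm changes. Let $r_t$ be the largest $r\le\min\{B,T-t+1\}$ such that all means are constant on $[t,t+r-1]$. Let $\pi_t(a)$ be the probability, given $\mathcal F_t$, that a probe for $a$ is launched in round $t$ and wins within these $r_t$ rounds. Put
$$\pi_t=\sum_a\pi_t(a),\qquad e_t=96H\pi_t+32\,\frac{g(r_t)}{r_t}.$$
The next lemma is the core of the analysis. It turns any drift above $e_t$ into a proportional chance of a win, whatever the other classes do.

**Lemma 4.3 (Drift produces wins).** *Under (2), if $\delta_t(a)>e_t$, then $\pi_t(a)\ge p_a\delta_t(a)/4$.*

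**Lemma 4.4 (Wins are rare).** *Let $Z$ be the total number of wins of `BAP`. Then $H\,\mathbb EZ=O(\Phi)$ and $\mathbb E\sum_te_t=O(\Phi)$.*

### 4.2 The Regret Decomposition

Adding and subtracting the price gives
$$\mathbb E[\mathrm{Regret}_T]=\underbrace{\mathbb E\sum_t(V_t-R_t)}_{\text{Term (i)}}+\underbrace{\mathbb E\!\!\sum_{t:\,a_t^*\notin\text{pool}}\!\!(\mu^*(t)-V_t)}_{\text{Term (ii)}}+\underbrace{\mathbb E\!\!\sum_{t:\,a_t^*\in\text{pool}}\!\!(\mu^*(t)-V_t)}_{\text{Term (iii)}}. \tag{5}$$

### 4.3 Controlling the Regret Components

**Lemma 4.5 (Term (i): earning less than the price).** *For any tuning of Algorithm 1,*
$$\mathbb E\sum_t(V_t-R_t)\le\mathbb E\Big[\sum_{\text{tickets}}\frac{86}{\epsilon}+\sum_tP+\sum_{\text{wins}}H\Big].$$
*For `BAP`, this is $O(\Phi)$.*

**Proof intuition.** Tickets have bounded debt, and a walk never falls below $-1$. The coin lets us charge the discounts to wins.

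**Lemma 4.6 (Term (ii): optimal arms outside the pool).** *Term (ii) is $O(\Phi)$.*

**Proof intuition.** An arm lying $\delta$ above the price wins at a rate of about $p_c\delta$. Waiting for that win costs $O(1/p_c)$ for every $\delta$. The new ticket then supports the price until the group changes again.

**Lemma 4.7 (Term (iii): optimal arms in the pool).** *Term (iii) is $O(\Phi)$.*

**Proof intuition.** A pooled arm that has risen never falls, so the best post-change mean climbs a staircase. Suppose one step goes from height $h'$ to height $h$ above the lowest price so far. The discount lets the algorithm find it in about $1/(ph)$ rounds, at a cost of $(h-h')/(ph)$. These costs add up to $O(\Lambda/p)$, however many steps there are.

### 4.4 Synthesis

Lemmas 4.5–4.7 bound each term of (5) by $O(\Phi)$. The regret never exceeds $T$, so Theorem 3.1 follows. ∎

## 5 Lower Bound

**Known budgets.** The rate of Theorem 3.1 is optimal in every configuration.

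**Theorem 5.1 (Matching lower bound).** *For all class sizes, budgets and horizons, every policy has expected regret $\Omega(\min\{T,\Phi\})$ on some admissible instance.*

**Intuition.** A class that may change twice can hide a short burst of high reward. Searching one class reveals nothing about the others, and the bursts rarely overlap, so the costs $\sqrt{TK_mL_m}$ add. A class that changes once cannot end its burst. The environment can still pose a new search problem by doubling the height of the next jump, and there is room for $\Theta(\Lambda)$ doublings.

**Unknown budgets.** The second term of Theorem 3.2 is also needed, since $\Psi(s+1)\le\sqrt2\,\Psi(s)$ for $s\ge1$.

**Theorem 5.2 (The price of unknown budgets).** *For every $1\le s\le M$, every policy has expected regret $\Omega(\min\{T,\Psi(s)\})$ on some instance in which at most $s$ classes change, each at most twice.*

**Tightness and minimax implications.** By Theorems 3.1 and 5.1, the minimax regret with known budgets is $\Theta(\min\{T,\Phi\})$. No single policy attains this rate for all budgets. Take $K$ singleton classes, $s=\lfloor\sqrt K\rfloor$ and $T\ge K^{3/2}$. Theorem 5.2 gives regret $\Omega(K^{3/4}\sqrt T)$ on an instance whose true budgets have $\Phi=O(\sqrt{KT})$.

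Both lower bounds are proved in Appendix B.

## 6 Discussion and Future Work

With known budgets, classes that can change at least twice contribute additively to the minimax regret. Classes that change once are much cheaper, and the logarithm in their joint cost is intrinsic.

Several questions remain. We do not know whether the factor $\sqrt{\log(2KT)}$ in Theorem 3.2 is necessary. Our bounds hold in expectation, and we have not optimized their constants. Both algorithms also assume that the partition is given.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- L. Besson, E. Kaufmann, O.-A. Maillard and J. Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*, 2022.
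- Y. Chen, C.-W. Lee, H. Luo and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. COLT, 2019.
- A. Garivier and E. Moulines. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415, 2008.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- T. Holmstedt. Interpolation of quasi-normed spaces. *Math. Scand.*, 1970.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- O. Levy, N. Touitou and A. Rosenberg. Nonstationary multi-armed bandits with heterogeneous arm classes. arXiv:2611.37460, 2026.
- C. Oesterheld, A. Demski and V. Conitzer. A theory of bounded inductive rationality. arXiv:2307.05068, 2023.
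- E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.
- J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. COLT, 2022.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
- X. Zhang. Variance-aware non-stationary bandits: All-budget regret bounds and adaptation costs. arXiv:2610.26116, 2026.

## A Proofs for Sections 3 and 4

### A.1 Proof of Lemma 4.1

The debt of a stage with $\eta<1$ never exceeds $42/\eta+1\le43/\eta$, and bids of zero add no debt. Summing over $\eta=2^j\epsilon$ proves (a).

For (b), fix a stage with $\eta<1$. It starts at a stopping time, so it sees a fresh i.i.d. sequence. Put
$$w(n)=\eta^{-1/3}n^{-2/3},\qquad \zeta=\sup_{n\ge1}\big(|\bar Y_n-\mu|-w(n)\big)_+ .$$

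**Step 1: Bound $\mathbb E\zeta$.** Let $u_i=(2^i\eta^2)^{-1/3}$ and $x\ge0$. The function $nw(n)$ is increasing. By Hoeffding's maximal inequality, the probability that $|\bar Y_n-\mu|>w(n)+x$ for some $n\in[2^i,2^{i+1})$ is therefore at most
$$2\exp\big(-2^i(w(2^i)+x)^2\big)\le2e^{-u_i}e^{-2^ix^2}.$$
Integrate over $x$ and sum over $i\ge0$ to get
$$\mathbb E\zeta\le\sqrt\pi\,\eta\sum_iu_i^{3/2}e^{-u_i}\le\sqrt\pi\,\eta\Big(\max_{u>0}u^{3/2}e^{-u}+\frac{3\,\Gamma(3/2)}{\ln2}\Big)\le8\eta .$$
The middle step bounds the sum of a unimodal function by its maximum plus its integral.

**Step 2: A stage rarely ends.** If $\zeta\le32\eta$, the debt after $N$ rewards is at most
$$1+\sum_{n<N}\big(2w(n)-33\eta\big)+Nw(N)+32N\eta\le34+7(N/\eta)^{1/3}-N\eta .$$
Write $N=x^3/\eta^2$. The last two terms equal $(7x-x^3)/\eta\le8/\eta$, so the debt is at most $42/\eta$. By Markov's inequality, the next stage begins with probability at most $1/4$.

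**Step 3: Sum over stages.** Stage $j$ is reached with probability at most $4^{-j}$. During it, $\mu-b_n\le\zeta+65\eta$. This remains true if a negative bid is replaced by zero forever. In a stage with $\eta\ge1$, trivially $\mu-b_n\le\eta$. Hence $\mathbb E\xi\le\sum_j4^{-j}\cdot73\cdot2^j\epsilon=146\epsilon$. ∎

### A.2 Proof of Lemma 4.2

The cases $\delta=\pm1$ are immediate, so let $|\delta|<1$ and $\varrho=(1-\delta)/(1+\delta)$. By the gambler's ruin formula, the walk reaches $h-1$ before $-1$ with probability $q_h=1/\sum_{i=0}^{h-1}\varrho^i$.

If $\delta\ge0$, then $1/h\le q_h=1-\varrho+\varrho^hq_h\le2\delta+1/h$. If $\delta<0$, then $1\ge hq_h\ge\varrho^{-h}\ge1-2h|\delta|$. Thus
$$q_h\le1/h+2\delta_+,\qquad |hq_h-1|\le2h|\delta|. \tag{6}$$

**(a)** Take $h=\lceil H\rceil+1\le3H$. The probe has stopped by the time the walk hits $-1$ or $h-1$. By Wald's identity and (6), this time has mean $(hq_h-1)/\delta\le2h$ when $\delta\ne0$. For $\delta=0$ its mean is $h-1$. For $\delta<0$, the mean time to hit $-1$ is $1/|\delta|$.

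**(b)** The unstopped walk stays nonnegative with probability $1-\varrho\ge\delta$. By Cantelli's inequality and (2),
$$\mathbb P\big(S_n<g(n)\big)\le\frac{n}{n+g(n)^2}\le\frac12 .$$
Staying nonnegative and having $S_n\ge g(n)$ are increasing events. By Harris's inequality they occur together with probability at least $\delta/2$, and then the probe wins by step $n$.

**(c)** Put $\kappa=\delta_++1/H$. Suppose the probe reaches the boundary at step $n$. Let $y\in[1,H]$ be the power of two with $y\le g(n)<2y$.

If $y\ge1/(8\kappa)$, the walk reached height $1/(8\kappa)$ before $-1$. By (6), this has probability at most $10\kappa$.

Now fix $y<1/(8\kappa)$. The walk must reach $\lfloor y/2\rfloor$ before $-1$, which has probability at most $2/y+2\kappa\le3/y$. It must then climb at least $y/2$ more within $8y^3/H$ steps. The drift contributes at most $8\kappa^2y^3\le y/8$ to this climb. By the strong Markov property and Hoeffding's maximal inequality, the climb has probability at most $e^{-H/(256y)}$.

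Finally, $e^{-x}\le2/x^2$ gives $\sum_y(3/y)e^{-H/(256y)}=O(1/H)$, where the sum is over powers of two up to $H$. ∎

### A.3 Proof of Lemma 4.3

Condition on $\mathcal F_t$, and write $\delta=\delta_t(a)$ and $r=r_t$.

**Step 1: Choose a time scale.** Since $1\ge\delta>32g(r)/r$, we have $r>32$. Hence $\lfloor r/8\rfloor\delta\ge r\delta/16>2g(r)$. The least $n\ge1$ with $n\delta\ge2g(n)$ therefore satisfies $8n\le r$. Also $n\ge2$, so minimality gives $n\delta\le2g(n-1)+1\le3H$. Together with $\delta>96H\pi_t$, this yields $8n\pi_t\le1/4$.

**Step 2: Presample the probes.** All means are constant on $J=[t,t+8n-1]$. For each $s\in J$, draw an independent *script* using the price, parameters and means of round $t$. A script consists of a launch decision and of the steps and coins of the launched probe. The price and parameters are frozen while a probe launched at $t$ is on the stack. During that time we may take the algorithm to follow the scripts.

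**Step 3: Control the later probes.** Let $N_s$ be the number of steps that the probe of script $s$ would take alone, with $N_s=0$ if there is no launch. Lemma 4.2(a) and (2) give $\mathbb EN_s\le6HP\le3/16$. By Markov's inequality, $\sum_{s>t}N_s>7n$ has probability less than $1/4$.

For $s>t$, start the stack dynamics in round $s$ from an empty stack and follow the scripts. Let $A_s$ be the event that a probe is launched at $s$ and wins within $J$. A probe is unaffected by those beneath it, and the scripts are i.i.d. Hence $\mathbb P(A_s)\le\pi_t$. By Step 1, some $A_s$ occurs with probability at most $1/4$.

So with probability at least $1/2$, no $A_s$ occurs and $\sum_{s>t}N_s\le7n$. This event is independent of script $t$.

**Step 4: Conclude.** By Lemma 4.2(b), with probability at least $p_a\delta/2$, script $t$ launches a probe for $a$ that would win within $n$ steps. On the event of Step 3, no later probe wins first, and later probes use at most $7n$ rounds of $J$. Our probe therefore gets the steps it needs and wins within $J$. ∎

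### A.4 Proof of Lemma 4.4

Pooled arms win at most $kQ$ times, and $HkQ\le3Hk\Lambda+6C_2kpT=O(\Phi)$ by (3).

Let $c$ be any other group. Its changes cut the horizon into at most $\ell_c+1\le2\ell_c$ intervals $I$ on which all its means are constant. For $a$ in $c$, let $\sigma_{a,I}$ be the first round of $I$ in which a probe for $a$ wins. Let $\xi_{a,I}$ be the shortfall of the ticket then issued. If there is no such round, put $\sigma_{a,I}=\infty$ and $\xi_{a,I}=0$. By (4),
$$\mu_a(t)-V_t\le\xi_{a,I}\ \text{ for } t\in I \text{ with } t>\sigma_{a,I},\qquad \mathbb E\xi_{a,I}\le146/H. \tag{7}$$

A win empties the stack. Every further win for $a$ in $I$ thus comes from a probe launched at some $t\in I$ with $t>\sigma_{a,I}$. By Lemma 4.2(c) and (7), each $t$ yields such a win with probability at most $147C_1p_c/H$. Summing over arms and rounds and using (3),
$$H\,\mathbb EZ\le HkQ+2H\sum_ck_c\ell_c+147C_1T\sum_ck_cp_c=O(\Phi).$$

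Next, $\mathbb E\sum_t\pi_t\le\mathbb EZ$. Each value $r<B$ is taken by $r_t$ at most $L+1$ times, so
$$\sum_t\frac{g(r_t)}{r_t}\le\frac TH+(L+1)\sum_{r\le H^2}H^{1/3}r^{-2/3}\le\frac TH+3H(L+1)=O(\Phi).$$
Together these give $\mathbb E\sum_te_t=O(\Phi)$. ∎

### A.5 Proof of Lemma 4.5

In a round that feeds a ticket, $V_t$ is that ticket's bid. Lemma 4.1(a) bounds the total over these rounds.

In a probe round, $V_t-R_t$ equals $\gamma_a$ minus the conditional mean of the step. The steps of each probe sum to at least $-1$, and the expected number of probes is $\mathbb E\sum_tP$. The discount $\gamma_a$ is $H$ times the probability of heads, and heads is a win. This proves the inequality.

For `BAP`, its right side is at most $86H(K+k\Lambda+\mathbb EZ)+\Phi+H\,\mathbb EZ$. This is $O(\Phi)$ by (3) and Lemma 4.4. ∎

### A.6 Proof of Lemma 4.6

Fix a group $c$ other than the pool and an interval $I$ as in A.4. Let $a$ be the best arm of $c$ on $I$ under the fixed order. Whenever $t\in I$ and $a_t^*$ is in $c$, we have $a_t^*=a$. Lemma 4.3 and (7) give
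$$\mu_a(t)-V_t\le e_t+\xi_{a,I}+\frac4{p_c}\pi_t(a)\,\mathbf 1\{t\le\sigma_{a,I}\}.$$

The event $\{t\le\sigma_{a,I}\}$ lies in $\mathcal F_t$. Among the probes for $a$ launched at rounds $t\le\sigma_{a,I}$ of $I$, at most one wins within $I$. Hence
$$\mathbb E\sum_{t\in I}\pi_t(a)\,\mathbf 1\{t\le\sigma_{a,I}\}\le1.$$
Sum over the rounds whose optimal arm is outside the pool. Term (ii) is at most
$$\mathbb E\sum_te_t+\frac{146T}H+8\sum_c\frac{\ell_c}{p_c}=O(\Phi).\qquad∎$$

### A.7 Proof of Lemma 4.7

A pooled arm $a$ changes at most once. Let $\nu_a$ be its change round, or $\infty$ if there is none. By (4), applied to an initial ticket, the rounds with $t<\nu_{a_t^*}$ contribute at most $146T/H$. In the remaining rounds of Term (iii), $\mu^*(t)$ is at most the nondecreasing function
$$G(t)=\max\{\mu_a(T): a\text{ pooled},\ \nu_a\le t\},\qquad \max\emptyset=0.$$

**Step 1: Retirement is rarely premature.** Fix a pooled arm $a$ with $\nu_a\le T$. We show that, with probability at least $1-12/H^2$, it is not retired until it has received a sound ticket in some round $\ge\nu_a$.

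Consider a probe for $a$ launched at a round $t<\nu_a$ with $\underline V_t\ge\mu_a(1)-\beta/H$. Its drift is
$$\mu_a(1)-\underline V_t-\gamma_a\le\beta/H-\gamma_a .$$
Run alone with this drift, it wins at the boundary with probability at most $C_1(\beta+1)/H$. It wins by the coin with probability at most $(\gamma_a/H)\,\mathbb EN$. We bound the latter by Lemma 4.2(a):

- If $\gamma_a\le2\beta/H$, it is at most $12\beta/H$.
- Otherwise the drift is below $-\gamma_a/2$, and it is at most $2/H$.

So the probe wins before $\nu_a$ with probability at most $C_2/H$, where $C_2=C_1(\beta+1)+12\beta$.

Two probes that share the stack cannot both win. Thus, if probes launched at $t_1<\dots<t_n$ all win, each wins before the next is launched. Condition successively at the launch times and take a union bound. For $n=Q-\Lambda$, the probability that at least $n$ probes of the above kind win before $\nu_a$ is at most
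$$\binom Tn\Big(\frac{C_2p}H\Big)^n\le\Big(\frac{eC_2pT}{nH}\Big)^n\le2^{-\Lambda}.$$

Except with probability $2^{-\Lambda}$, one of the initial tickets of $a$ is sound. In that case every probe for $a$ launched before $\nu_a$ is of the above kind. Outside these two failure events, retirement requires more than $\Lambda$ wins in rounds $\ge\nu_a$. The first $\Lambda$ of these all issue unsound tickets with probability at most $2^{-\Lambda}$.

The claim follows, because $2^{-\Lambda}\le K/T\le(\Phi/T)^2\le4/H^2$.

**Step 2: Cut the deficit into layers.** A *layer* is an integer $i\ge1$ with $i/H\le G(T)$. Let $t_i$ be the first round with $G(t_i)\ge i/H$, and let $\alpha_i$ be an arm attaining $G(t_i)$. Both are deterministic. Call round $t$ *late for $i$* if
$$t\ge t_i\quad\text{and}\quad V_t+e_t+\beta/H<i/H .$$
This event lies in $\mathcal F_t$. If $t$ is late for exactly $n_t$ layers, then
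$$G(t)-V_t\le e_t+(\beta+1)/H+n_t/H. \tag{8}$$

Once $\alpha_i$ has a sound ticket issued in a round $\ge\nu_{\alpha_i}$, no later round is late for $i$. Let $F$ be the event that, for some $i$, a round is late for $i$ while $\alpha_i$ is retired. There are at most $H$ layers, so Step 1 gives $\mathbb P(F)\le12/H$.

**Step 3: Charge late rounds to wins.** Let $\tau$ be the first round that is late for some layer, and let $j$ be the highest layer for which it is late. If there is no such round, every $n_t$ is zero. Work outside $F$ and fix $t\ge\tau$. If $t$ is late for $i$, then $\delta_t(\alpha_i)\ge i/H-V_t>e_t$. Lemma 4.3 then gives
$$\delta_t(\alpha_i)\le4\pi_t(\alpha_i)/p .$$

First suppose that $t$ is late for some layer $i\le j$. Then it is late for $j$. All such layers together contribute at most $j/H-V_t\le\delta_t(\alpha_j)$ to $n_t/H$.

Next suppose that $t$ is late for $i>j$. Then $V_t<i/H$ and $\underline V_t\le V_\tau<j/H$, so
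$$\delta_t(\alpha_i)\ge\frac iH-\frac{V_t+\underline V_t}2\ge\frac{i-j}{2H}.$$

Combining the two cases, outside $F$ we have
$$\frac{n_t}H\le\frac8p\sum_{i\ge j}\frac{\pi_t(\alpha_i)\,\mathbf 1\{t\text{ late for }i\}}{\max\{1,i-j\}}. \tag{9}$$

**Step 4: Sum.** Condition on $\mathcal F_\tau$, which determines $j$, and fix a layer $i$. The conditional expectation of $\sum_t\pi_t(\alpha_i)\mathbf 1\{t\text{ late for }i\}$ is at most the expected number of winning probes for $\alpha_i$ launched in rounds late for $i$.

Each such win empties the stack and issues a fresh ticket in the last segment of $\alpha_i$. That ticket is sound with probability at least $1/2$, and after a sound one there are no more such wins. Their expected number is therefore at most $2$.

Use (9) outside $F$, and $n_t\le H$ on $F$. This gives
$$\mathbb E\sum_t\frac{n_t}H\le\frac{16(2+\ln H)}p+\frac{12T}H=O\Big(\frac\Lambda p+\frac TH\Big)=O(\Phi),$$
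where we used $H^2\le2^{\Lambda+2}$ and (3). Inequality (8) and Lemma 4.4 complete the proof. ∎

## B Proofs for Section 5

### B.1 Auxiliary Lower-Bound Tools

**Lemma B.1 (Dealing classes into sets).** *Let $y_1\ge y_2\ge\dots\ge0$, with finitely many nonzero terms. For $i\le s$, put $k_i=y_i+y_{i+s}+y_{i+2s}+\cdots$. Then*
$$\sum_{i\le s}\sqrt{y_i}+\sqrt{s\sum_{i>s}y_i}\le2\sum_{i\le s}\sqrt{k_i}.$$

*Proof.* Clearly $k_i\ge y_i$. Each $y_{i+js}$ is at least the average of $y_{(j+1)s+1},\dots,y_{(j+2)s}$, so also $k_i\ge s^{-1}\sum_{n>s}y_n$. Take square roots of both bounds and sum over $i$. ∎

In the next two lemmas, $G_1,\dots,G_r$ are disjoint nonempty sets of arms with sizes $k_i$. Arms outside these sets never change.

We may assume that some *reference arm* lies outside all the sets. If none does, remove one arm from the set with the smallest term in the claimed sum, and drop that set if it becomes empty. Since $K\ge2$, this loses at most half of the sum. Both constructions are drawn before play, so averaging yields a fixed instance.

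**Lemma B.2 (Bursts).** *For any integers $n_i\ge1$, every policy has expected regret $\Omega(\min\{T,\sum_i\sqrt{Tk_in_i}\})$ on some instance in which each $G_i$ has at most $2n_i$ change rounds and at most $n_i$ changing arms.*

*Proof.* For $T<64$, use the stationary bound. Otherwise let $\Sigma=\sum_i\sqrt{Tk_in_i}$. While $\Sigma>T/4$, reduce by one some $k_i$ or $n_i$ that is at least two, or drop a set with $k_i=n_i=1$. Each step divides $\Sigma$ by at most $\sqrt2$ or subtracts $\sqrt T$. So if any step is taken, we end with $\Sigma\ge T/8$. It suffices to prove regret at least $\Sigma/32$ when $\Sigma\le T/4$.

**Step 1: Construction.** Put
$$w_i=\Big\lfloor\tfrac12\sqrt{Tk_i/n_i}\Big\rfloor,\qquad q_i=\Big\lfloor\frac T{n_iw_i}\Big\rfloor .$$
Since $T\ge16k_in_i$, we have $w_i\ge\frac14\sqrt{Tk_i/n_i}$ and $q_i\ge\sqrt{T/(k_in_i)}$. Consequently
$$k_iq_i\ge2w_i,\qquad \sum_i1/q_i\le\Sigma/T\le1/4 .$$

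For each $i$, take $n_i$ disjoint windows, each made of $q_i$ slots of $w_i$ rounds. A *cell* of a window is a pair consisting of an arm of $G_i$ and a slot. Independently in each window, choose one uniformly random cell as a *burst*. Rewards are deterministic. They equal $1$ in a burst, $1/2$ on the reference arm, and $0$ otherwise.

**Step 2: One burst.** Fix a window of $G_i$, all other bursts, and the learner's randomness. Run the learner with this window's burst deleted, and list the window's cells in order of first pull. The true run agrees with this one until the burst is pulled. With probability at least $1/2$, the burst is not among the first $w_i$ listed cells. In that case, either it is never pulled, or the learner makes at least $w_i$ zero-reward pulls of $G_i$ in the window.

Define three quantities for this window:

- $X$ is the number of zero-reward pulls of $G_i$ in it.
- $Y$ equals $w_i$ if its burst is never pulled, and $0$ otherwise.
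- $U$ is the number of rounds that its burst shares with other bursts.

We have shown that $\mathbb E[X+Y]\ge w_i/2$. By independence, $\mathbb EU\le w_i\sum_{i'}1/q_{i'}\le w_i/4$.

**Step 3: Sum.** The regret in round $t$ is at least
$$\tfrac12\mathbf 1\{R_t=0\}+\tfrac12\mathbf 1\{\text{a burst is active and }R_t<1\}.$$
The total regret is therefore at least $\frac12\sum(X+Y-U)$, summed over all windows. Its expectation is at least $\frac18\sum_in_iw_i\ge\Sigma/32$. ∎

**Lemma B.3 (Staircase).** *If $T\ge2^{4r+6}K$, every policy has expected regret $\Omega(\sum_i\sqrt{Tk_i})$ on some instance in which at most one arm of each $G_i$ changes, and does so only once.*

*Proof.* **Step 1: Construction.** Use Bernoulli rewards and $r$ stages of $b=\lfloor T/r\rfloor$ rounds. Let $h_j=2^{j-r-3}$. The reference arm has mean $1/2+h_1$, and all other arms start at $1/2$.

In stage $j$, write $h=h_j$ and $w_i=\lceil\sqrt{Tk_i}/h\rceil$. The assumption on $T$ gives
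$$h^{-2}\le w_i\le2\sqrt{Tk_i}/h\le T/(2r)\le b .$$
Choose a uniformly random set $G_i$ among those not yet used, and a uniformly random arm in it. This arm jumps permanently to $1/2+2h$. With probability $1/2$, it jumps just after the stage. Otherwise it jumps at the start of a uniformly random one of $\lfloor b/w_i\rfloor$ disjoint slots of length $w_i$. Until the jump, the best mean in the stage is $1/2+h$.

**Step 2: One stage.** Condition on the earlier stages. Let $\mathbb E_0$ refer to play with no jump during this stage. Fix an unused set $G_i$. For a cell, consisting of one of its arms and one of its slots, let $N$ count the pulls of that arm in that slot. Let $x$ be the average of $\mathbb E_0N$ over these cells.

Suppose first that $x>1/(128h^2)$. The case of no jump has probability $1/2$, and in it each pull of $G_i$ costs $h$. These pulls contribute at least
$$\tfrac12\,hk_i\lfloor b/w_i\rfloor x\ge\frac{k_ib}{512hw_i}\ge\frac{\sqrt{Tk_i}}{2048r}.$$

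Suppose instead that $x\le1/(128h^2)$. Let $\mathbb E_1$ refer to play with the jump in a given cell. We have
$$\mathrm{kl}\big(\tfrac12,\tfrac12+2h\big)=-\tfrac12\ln(1-16h^2)\le16h^2 .$$
By the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1), the two laws of play up to the end of the slot have divergence at most $16h^2\,\mathbb E_0N$. Pinsker's inequality gives
$$\mathbb E_1N\le\mathbb E_0N+w_i\sqrt{8h^2\,\mathbb E_0N}.$$
By Jensen's inequality, the average of $\mathbb E_1N$ over cells is at most $w_i/128+w_i/4\le w_i/2$. Each round of the slot that misses the risen arm costs at least $h$. A jump in $G_i$ during the stage has probability at least $1/(2r)$. These jumps therefore contribute at least $hw_i/(4r)\ge\sqrt{Tk_i}/(4r)$.

**Step 3: Sum.** The contributions of different sets concern different pulls or disjoint events, so they add. Each set is unused at the start of $(r+1)/2$ stages on average. The expected regret is thus at least $\sum_i\sqrt{Tk_i}/4096$. ∎

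### B.2 Proofs of the Main Lower Bounds

**Proof of Theorem 5.1.** Write $\Phi=\Phi_0+\Phi_1+\Phi_2$, where the three parts of (1) come from classes with budget $0$, budget $1$, and budget at least $2$. It suffices to prove $\Omega(\min\{T,\Phi_n\})$ for each $n$.

The stationary bound handles $\Phi_0\le\sqrt{KT}$. For $\Phi_2$, apply Lemma B.2 to the classes with $L_m\ge2$, taking $n_m=\lfloor L_m/2\rfloor\ge L_m/3$.

For $\Phi_1$, sort the classes of budget one by decreasing size and deal them cyclically into $\Lambda$ sets. Lemma B.1 gives $\Phi_1\le2\sum_{i\le\Lambda}\sqrt{Tk_i}$. If $\Lambda<16$, this is at most $8\sqrt{KT}$, and the stationary bound applies.

Otherwise keep the $\lfloor\Lambda/8\rfloor$ largest sets, omitting empty ones. They carry at least $1/16$ of the sum. Their number $r$ satisfies $2^{4r+6}\le2^{\Lambda-1}\le T/K$. Lemma B.3 then gives an admissible instance with regret $\Omega(\Phi_1)$. ∎

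**Proof of Theorem 5.2.** Sort all class sizes as $y_1\ge y_2\ge\cdots$. By Cauchy–Schwarz,
$$\Psi(s)\le\sum_{i\le s}\sqrt{Ty_i}+\sqrt{sT\sum_{i>s}y_i}.$$
Deal the classes cyclically into $s$ sets. Apply Lemma B.1, and then Lemma B.2 with every $n_i=1$. In the resulting instance at most $s$ arms change. They lie in distinct classes, and each changes at most twice. ∎

## C Extension to Unknown Budgets

### C.1 The ABAP Algorithm

For $s\le M$, the maximum defining $\Psi(s)$ is attained at
$$x_m(s)=\min\{1,\theta_sK_m\},$$
where $\theta_s$ is the least nonnegative number that makes these coordinates sum to $s$. This follows from the first-order conditions of the concave program. For $s>M$, put $x_m(s)=1$. Each $x_m(s)$ is nondecreasing in $s$, and $x_m(1)=K_m/K$.

Let $\lambda=\lceil24\ln(2KT)\rceil$. At any time, let $Z_m$ be the number of wins so far in class $m$, and let $\hat s$ be the number of classes with $Z_m\ge1$. Put
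$$z_m=Z_m+x_m(\hat s+1),\qquad \rho=\sum_m\sqrt{K_mz_m/T}.$$
The quantity $\rho$ starts at $\sqrt{K/T}$ and never decreases. While $\rho\le1$, `ABAP` runs Algorithm 1 with
$$p_a=\frac1{32}\sqrt{\frac{z_m}{\lambda TK_m}}\ \ (a\in\mathcal A_m),\qquad \gamma_a=0,\qquad B=\lfloor\rho^{-2}\rfloor,\qquad g(n)=\sqrt{\lambda n}.$$
Since $P=\rho/(32\sqrt\lambda)$, condition (2) holds.

Each arm receives a batch of $\lambda$ tickets at the start, and another after every win in its class. Their precision is $\sqrt\lambda\,\rho/(2\beta)$, computed before that win is counted. Once $\rho>1$, the algorithm plays arbitrarily.

### C.2 Regret Analysis

We prove Theorem 3.2. Let $\bar\rho$ be the final value of $\rho$. Let $W$ be the sum of $1/p_a$ over all wins, using the rate of the winning arm at the time. With the final counters, put
$$\Xi=\sum_m\sqrt{TK_mZ_m}+\Psi(\hat s+1).$$
Then $T\bar\rho\le\Xi$.

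**Step 1: Reduce the regret to $W$.** Rounds with $\rho>1$ cost at most $T\bar\rho$ in total. The condition $\rho\le1$ is determined by the past, so Lemmas 4.3 and 4.5 apply to the other rounds.

In Lemma 4.5, the initial tickets cost $O(\sqrt{\lambda KT})$. A win for $a\in\mathcal A_m$ costs $O(K_m\sqrt\lambda/\rho)+H=O(K_m/P)$. This is $O(1/p_a)$, because $P\ge K_mp_a$.

By (2), $H\le1/(32p_a)$ for every arm $a$. Lemma 4.3 therefore gives
$$\mu^*(t)-V_t\le e_t+\frac{4\pi_t(a_t^*)}{p_{a_t^*}}\le7\sum_a\frac{\pi_t(a)}{p_a}+32\sqrt{\frac\lambda{r_t}} .$$
Rates are frozen between a launch and its win, so the first term sums to at most $7\,\mathbb EW$ in expectation. The second term is controlled by
$$\sum_tr_t^{-1/2}\le2\sqrt{(L+1)T}+\sqrt2\,T\bar\rho ,$$
where the two parts cover the rounds with $r_t<B$ and $r_t=B$. Altogether,
$$\mathbb E[\mathrm{Regret}_T]=O\Big(\sqrt{\lambda KT}+\sqrt{\lambda LT}+\sqrt\lambda\,\mathbb E\Xi+\mathbb EW\Big). \tag{10}$$

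**Step 2: Bound $W$.** A win in class $m$ adds $32\sqrt\lambda\sqrt{TK_m/z_m}$ to $W$. Over the wins after the first in that class, the factors $\sqrt{TK_m/z_m}$ sum to at most $2\sqrt{TK_mZ_m}$.

If $m$ is the $i$-th class to win, its first win has $z_m=x_m(i)$. The corresponding factor is at most $\sqrt{TK_m}+\sqrt{T/\theta_i}$. By concavity and $x_m(i)\le\theta_iK_m$,
$$\Psi(i)-\Psi(i-1)\ge\sum_m\sqrt{TK_m}\,\frac{x_m(i)-x_m(i-1)}{2\sqrt{x_m(i)}}\ge\frac12\sqrt{T/\theta_i}.$$
So the terms $\sqrt{T/\theta_i}$ sum to at most $2\Psi(\hat s)$. Hence $W\le96\sqrt\lambda\,\Xi$.

**Step 3: Wins are paid for by changes.** Suppose a probe is launched with drift at most $\sqrt\lambda\,\rho/2$. Over $n\le B$ steps, this drift contributes at most $g(n)/2$. By Hoeffding's inequality and a union bound over $n$, the probe wins before its arm changes with probability at most $Te^{-\lambda/8}$.

There are at most $T$ probes and at most $K(T+1)$ batches. Moreover,
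$$T^2e^{-\lambda/8}+K(T+1)2^{-\lambda}\le1/T .$$
So with probability at least $1-1/T$, no such win occurs and every batch contains a sound ticket.

On this event, consider a class that has not changed since it last received tickets. By (4) and the monotonicity of $\rho$, all its probes have drift at most $\sqrt\lambda\,\rho/2$, and none of them wins. Each win in class $m$ thus requires a new change in that class. It follows that $Z_m\le L_m$ for all $m$, and $\hat s\le s$.

**Step 4: Conclude.** There are at most $T$ wins, so $\Xi\le3T\sqrt K$ on every run. Step 3 then gives
$$\mathbb E\Xi\le\sum_m\sqrt{TK_mL_m}+\Psi(s+1)+3\sqrt K .$$
Finally, $\sqrt{KT}=\Psi(1)\le\Psi(s+1)$ and $\sqrt{LT}\le\sum_m\sqrt{TK_mL_m}$. Substituting these bounds and Step 2 into (10) proves Theorem 3.2. ∎
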